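# On Stochastic Solvers for Tilted Losses: Universality and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic solver for tilted empirical risk minimization (TERM) normalizes each minibatch gradient by a moving average that includes the same minibatch. We ask which objective this solver minimizes. At a constant averaging rate there is in general none: on least-squares problems whose tilted objective is almost exactly $\frac12\|\theta\|^2$, the solver can follow any continuous vector field to any accuracy, and its iterates can circle forever. We determine, up to a constant factor, how long the memory of the average must be to restore convergence. We then allow independent random rates and classify all rate distributions under which the solver always descends an objective. There are exactly two families, $\mathrm{Beta}(1,\beta)$ and $\mathrm{Beta}(a,1-a)$. The first yields a Dirichlet average of tilted risks. The second, at batch size one, yields TERM itself with tilt $(1-a)t$.

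## 1 Introduction

Given losses $f_1,\dots,f_N$ on $\Theta\subset\mathbb R^d$ and a tilt $t\ne0$, TERM (Li et al., 2023) minimizes

$$\widetilde R(t;\theta)=\frac1t\log\Big(\frac1N\sum_i e^{tf_i(\theta)}\Big).$$

The gradient is $\sum_i w_i\nabla f_i$, with tilted weights $w_i=e^{tf_i}/\sum_je^{tf_j}$. The denominator involves all the data, so Algorithm 2 of Li et al. tracks it by a moving average. For a minibatch $B$ of size $b$, write $Y_B=\frac1b\sum_{i\in B}e^{tf_i}$. With a projection $\Pi$ onto $\Theta$ added, the algorithm is

$$Z_k=(1-\lambda)Z_{k-1}+\lambda Y_{B_k}(\theta_k),\qquad g_k=\frac{\nabla Y_{B_k}(\theta_k)}{tZ_k},\qquad \theta_{k+1}=\Pi(\theta_k-\alpha_kg_k),\tag{1}$$

started from $Z_0=e^{t\widetilde R(t;\theta_1)}$.

The same minibatch enters the numerator and the denominator of $g_k$. This caps the weight $e^{tf_i}/Z_k$ of each sampled point at $b/\lambda$, which we call the *memory*. Li et al. state their guarantees for a variant with two independent minibatches. They find that the two versions behave alike on a toy problem, and use (1) in their experiments.

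One might expect (1) to minimize a softened version of $\widetilde R$. We ask whether such an objective exists, and what it is.

### 1.1 Perspectives on Moving-Average Normalizers

**Optimization.** Recursion (1) is stochastic compositional gradient descent (Wang et al., 2017) with the averaging rate held fixed. The convergence theory for that method lets the rate vanish.

**Machine learning.** Moving averages of exponentials also normalize the gradients in attentional-biased SGD (Qi et al., 2020), mutual information estimation (Belghazi et al., 2018) and contrastive learning (Yuan et al., 2022).

**Probability.** A moving average with random rates is a stick-breaking scheme. Breaking with $\mathrm{Beta}(1,\beta)$ fractions produces the Dirichlet process (Sethuraman, 1994).

### 1.2 Motivating Examples

The following are consequences of our results. Take $t>0$, the unit disc, and squared losses with identity Hessian.

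*(a) Ascent.* There is a data set with $\nabla\widetilde R\approx\theta$ on which the mean of $g_k$ is approximately $-\theta$. The solver climbs the objective.

*(b) Rotation.* There is another data set with $\nabla\widetilde R\approx\theta$ on which the iterates wind around the minimizer forever, even with decreasing step sizes.

*(c) A random rate.* Take $b=1$ and redraw the rate at each step from $\mathrm{Beta}(0.2,0.8)$. On every data set, the iterates now converge almost surely to the minimizer of $\widetilde R(0.8t;\cdot)$.

### 1.3 Contributions

We show that the mean field of (1) is unconstrained, for every tilt, batch size and constant rate (Theorem 1).

For strongly convex losses with spread $\Delta$, $t>0$ and $\lambda\le\frac12$, we prove convergence once the memory is at least $50\min\{N,e^{t\Delta}\}$ (Theorem 2). This condition is optimal up to the constant.

Finally, we determine all laws of an i.i.d. rate for which the solver always descends an objective, and we identify the objectives (Theorem 3).

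**Outline.** Section 2 introduces the mean field. Sections 3–5 present the three theorems, Section 6 compares them with earlier work, and Section 7 concludes. Longer proofs are in the appendix.

## 2 The Mean Field: Properties and Interpretations

### 2.1 Assumptions

Assumption 1 is in force throughout.

**Assumption 1 (Setting).** The set $\Theta$ is compact and convex, and each $f_i$ is $C^2$ near $\Theta$. Minibatches consist of $b$ independent uniform indices. The rate $\lambda$ is drawn afresh at each step from a law $\nu$ on $(0,1)$, independently of the minibatches. The step sizes are deterministic, nonnegative and non-increasing, with $A:=\sum_k\alpha_k^2<\infty$.

**Assumption 2 (Strong convexity).** We have $t>0$, and $\nabla^2f_i\succeq\mu I$ on $\Theta$ for all $i$, where $\mu>0$.

A *constant rate* is the case in which $\nu$ is a point mass. We write $\Delta=\max_{\theta,i,j}\,(f_i(\theta)-f_j(\theta))$.

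### 2.2 General Properties of the Mean Field

Freeze $\theta$, and label minibatches and rates by their age $k=0,1,\dots$. The stationary normalizer is

$$Z=\sum_{k\ge0}c_kY_{B_k},\qquad c_k=\lambda_k\prod_{j<k}(1-\lambda_j),\qquad \sum_kc_k=1.$$

**Definition 1 (Mean field).** Let $\ell_i=tf_i(\theta)$, and let $n_{k,i}$ be the multiplicity of $i$ in $B_k$. The mean field and the effective weights are

$$G(\theta)=\mathbb E\frac{\nabla Y_{B_0}}{tZ}=\sum_i\omega_i(\ell)\nabla f_i(\theta),\qquad \omega_i(\ell)=\frac{e^{\ell_i}}b\,\mathbb E\frac{n_{0,i}}Z.$$

We put $\Sigma=\sum_i\omega_i$ and $p_i=\omega_i/\Sigma$.

The $\omega_i$ are smooth and positive. They do not change when a common number is added to all the $\ell_i$.

With two independent minibatches, the expectation would factor and give a positive multiple of $\nabla\widetilde R$. The failures below therefore come from reusing the minibatch.

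Two standard stochastic approximation facts connect $G$ to the iterates. Appendix A proves them.

**Lemma 1 (Averaging).** For every Lipschitz $\psi:\Theta\to\mathbb R^d$, the sums

$$E_n=\sum_{k\le n}\alpha_k\langle\psi(\theta_k),\,g_k-G(\theta_k)\rangle$$

converge almost surely. Moreover $\mathbb E\sup_n|E_n|\le C(\sqrt A+A)$, where $C$ depends neither on the step sizes nor on $\theta_1$.

**Lemma 2 (Convergence).** Suppose that $\sum\alpha_k=\infty$, and that $\langle G(\theta),\theta-\theta^\circ\rangle\ge c\|\theta-\theta^\circ\|^2$ on $\Theta$ for some $\theta^\circ\in\Theta$ and $c>0$. Then $\theta_k\to\theta^\circ$ almost surely.

### 2.3 Interpretation: Large Losses Silence Smaller Ones

Take a constant rate, and let $\delta=-\log(1-\lambda)$. If $\ell_i\gg\ell_j$, one appearance of sample $i$ inflates the normalizer and silences sample $j$ for about $(\ell_i-\ell_j)/\delta$ steps. Sample $j$ has almost no effect on sample $i$ in return. The next lemma, proved in Appendix B, makes this precise.

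**Lemma 3 (Weights of rare samples).** Fix $\bar\lambda<1$, $R>0$ and $a_1,\dots,a_n>0$. Take a constant rate $\lambda\le\bar\lambda$, levels $L_j\in[-R,R]$, a small $\gamma>0$, and $N=\lceil b/(\gamma^2\delta)\rceil$.

Let $\lfloor a_j/\gamma\rfloor$ coordinates of $\ell$ equal $L_j/\gamma$ (type $j$). Let all the others equal $\ell_*=-\log(b/\lambda)-\gamma^{-2}$ (type $0$). Write $\Omega_j$ for the total effective weight of type $j$. As $\gamma\to0$, uniformly in $\lambda$, $b$ and the levels,

$$\Omega_0\to0,\qquad \frac{\lambda}{\gamma\delta}\,\Omega_j\to a_je^{-S_j}\quad(j\ge1),\qquad\text{where } S_j=\sum_{i=1}^na_i(L_i-L_j)_+ .$$

A type with negligible weight can thus control the weight of every type below it.

## 3 Universality at a Constant Rate

In this section $\Theta$ is the unit ball. The losses are

$$f_i(\theta)=\tfrac12\|x_i-(\theta,0)\|^2,\qquad x_i\in\mathbb R^{d+1},\tag{2}$$

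so each has identity Hessian.

**Theorem 1 (The mean field is arbitrary).** Let $t\ne0$, $\bar\lambda<1$ and $\varepsilon>0$, and let $V:\Theta\to\mathbb R^d$ be continuous. There is a constant $C$ with the following property. For every batch size $b$ and every constant rate $\lambda\le\bar\lambda$, some data set with losses (2) satisfies

$$\sup_\Theta\|\nabla\widetilde R(t;\theta)-\theta\|\le\varepsilon,\qquad \sup_\Theta\|G-V\|\le\varepsilon,\qquad \max\{N,e^{|t|\Delta}\}\le Cb/\lambda .$$

We first treat the limit in Lemma 3. A *configuration* is a finite list of masses $a_j>0$ and affine functions $L_j$. Its field is $H=\sum_ja_je^{-S_j}\nabla L_j$.

**Lemma 4 (Density).** Consider configurations with $a_1=1$, $L_1=0$, and $L_j\le-1$ on $\Theta$ for $j\ge2$. Their fields are dense in $C(\Theta;\mathbb R^d)$.

*Proof.* By the Stone–Weierstrass theorem, finite sums of fields $ve^{\langle\xi,\theta\rangle}$ are dense. The first type alone has field $0$. It therefore suffices to add one such term to a given configuration, with arbitrarily small error.

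Let $M=\sum a_j$ and $P=\sum a_jL_j$. Add a *gate* of mass $1$ and a *driver* of mass $a_{\rm d}$, with

$$L_{\rm g}=\langle\eta,\theta\rangle-h,\qquad L_{\rm d}=\langle v,\theta\rangle-2h,\qquad \eta=(M+1)v-\nabla P-\xi .$$

For large $h$ we have $L_{\rm d}<L_{\rm g}<\min\{-1,\min_jL_j\}$ on $\Theta$. The old terms of $H$ are then unchanged, and

$$S_{\rm g}=P-ML_{\rm g},\qquad S_{\rm d}=P+L_{\rm g}-(M+1)L_{\rm d}.$$

The choice of $\eta$ gives $\nabla S_{\rm d}=-\xi$. With $a_{\rm d}=e^{S_{\rm d}(0)}$, the driver contributes exactly $ve^{\langle\xi,\theta\rangle}$. The gate contributes $e^{-S_{\rm g}}\eta=O(e^{-Mh})$, which vanishes as $h\to\infty$. ∎

*Proof of Theorem 1.* Choose a configuration with $\|\frac{\delta}{\lambda t}H-V\|\le\varepsilon/2$. The ratio $\delta/\lambda$ stays in a compact subset of $(0,\infty)$, so finitely many configurations serve all $\lambda\le\bar\lambda$.

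Use the sample counts of Lemma 3. Assign the losses

$$\tfrac12\|\theta\|^2+\frac{L_j(\theta)}{t\gamma}+C_0\quad(\text{type }j\ge1),\qquad \tfrac12\|\theta\|^2+\frac{\ell_*}t+C_0\quad(\text{type }0).$$

For large $C_0$, completing the square puts them in the form (2). The common terms do not affect $\omega$. By Lemma 3, uniformly as $\gamma\to0$,

$$G(\theta)=\theta\sum_{j\ge0}\Omega_j+\frac1{t\gamma}\sum_{j\ge1}\Omega_j\nabla L_j=\frac{\delta}{\lambda t}H(\theta)+o(1).$$

Types $0$ and $1$ have gradient $\theta$. Every other type has gradient $O(1/\gamma)$ and, by comparison with type $1$, total tilted weight $O(e^{-1/\gamma})$. Hence $\nabla\widetilde R=\theta+o(1)$.

Fix a small $\gamma$, independent of $\lambda$ and $b$. Then $N\le2\gamma^{-2}b/\lambda$ and $|t|\Delta=\log(b/\lambda)+\gamma^{-2}$. ∎

**Linear regression.** The conclusion about $G$ also holds for losses $\frac12(y_i-\langle x_i,\theta\rangle)^2$. Dropping $\frac12\|\theta\|^2$ above changes $G$ by $o(1)$ and leaves affine losses $r_i+\langle u_i,\theta\rangle$. Set $y_i=\sqrt{2(K+r_i)}$ and $x_i=-u_i/y_i$. As $K\to\infty$, the regression losses minus $K$ converge in $C^1$ to the affine ones.

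The iterates inherit this behavior. Both corollaries are proved in Appendix B.

**Corollary 1 (Tracking).** Let $V$ be Lipschitz, let $u:[0,T]\to\operatorname{int}\Theta$ solve $\dot u=-V(u)$, and let $\eta>0$. Take the data set of Theorem 1 with $\varepsilon$ small enough, and run (1) from $u(0)$ with constant step size $\alpha$. Then

$$\max_{k\alpha\le T}\|\theta_{k+1}-u(k\alpha)\|\le\eta$$

with probability tending to one as $\alpha\to0$.

**Corollary 2 (Perpetual cycling).** Let $d=2$. For every $t\ne0$, $b$ and constant $\lambda$, one of the data sets in Theorem 1 has the following properties.

1. Every minimizer of $\widetilde R$ lies within $1/100$ of the origin.
2. Suppose $\frac14\le\|\theta_1\|\le\frac34$ and $\sum\alpha_k=\infty$. With probability $1-O(\sqrt A)$ as $A\to0$, the iterates stay in the annulus $\frac18<\|\theta\|<\frac78$ and wind around the origin infinitely often.

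For $t>0$, the two-minibatch guarantees of Li et al. therefore cannot be extended to (1), even if the limit is allowed to be biased.

## 4 Convergence under Long Memory

For a constant rate, define

$$\kappa=\frac\lambda b\,\max_{\theta,i}Nw_i(\theta)\ \le\ \frac\lambda b\min\{N,e^{|t|\Delta}\}.$$

**Theorem 2 (Long memory restores convergence).** Suppose that Assumption 2 holds, the rate is a constant $\lambda\le\frac12$, $\kappa\le\frac1{50}$, and $\sum\alpha_k=\infty$. There is a point $\theta^\circ$ to which (1) converges almost surely from every start. If $\breve\theta$ minimizes $\widetilde R(t;\cdot)$ on $\Theta$ and all $\|\nabla f_i\|\le L$, then

$$\|\theta^\circ-\breve\theta\|\le12\kappa L/\mu .$$

The condition on $\kappa$ involves neither the conditioning of the problem nor a target accuracy. A bound on the bias of $G$ alone would only confine the iterates to a neighborhood of $\breve\theta$. The proof in Appendix C shows that the normalized field $G/\Sigma$ is strongly monotone, although it need not be a gradient.

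For $\lambda\le\frac12$, the cycling data sets of Corollary 2 satisfy $\frac\lambda b\max\{N,e^{t\Delta}\}\le C$, with $C$ independent of $\lambda$ and $b$. The memory requirement is thus optimal up to a constant factor, in terms of either $N$ or $e^{t\Delta}$.

## 5 The Solver Extended: Random Rates

Theorem 2 requires tuning the memory to the data. We now ask which laws $\nu$ work for all data.

**Theorem 3 (Classification of rates).** Fix $t\neq0$ and $b\ge1$. The following are equivalent.

1. There is no family of smooth losses for which $\dot\theta=-G(\theta)$ has a nonconstant periodic orbit.
2. For every family of smooth losses, $G=\Sigma\,\nabla F$ for some function $F$.
3. Either $\nu=\mathrm{Beta}(1,\beta)$ with $\beta>0$, or $\nu=\mathrm{Beta}(a,1-a)$ with $0<a<1$.

In these two cases, respectively,

$$F=\frac1t\,\mathbb E\log\sum_BD_BY_B\qquad\text{and}\qquad F=\frac1{(1-a)t}\log\mathbb E\,Y_B^{1-a}.\tag{3}$$

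Here $D$ is a Dirichlet vector indexed by the $N^b$ ordered minibatches, with all parameters equal to $\beta/N^b$.

For $b=1$ and $\beta=N$, the first objective is the average of TERM over the Bayesian bootstrap (Rubin, 1981). The second is the hierarchical TERM objective of Li et al., with minibatches as groups, inner tilt $t$ and outer tilt $(1-a)t$. For $b=1$ it equals $\widetilde R((1-a)t;\theta)$.

*Proof.* Statement 2 implies statement 1, because $F$ strictly decreases along nonconstant orbits. The main implication, from 1 to 3, is proved in Appendix D. Here we show that 3 implies 2.

Let $\nu=\mathrm{Beta}(1,\beta)$ and put $D_B=\sum_kc_k\mathbf 1\{B_k=B\}$. By Sethuraman (1994), $D$ has the stated Dirichlet law. Given $B_0=B$, we have $D=\lambda_0e_B+(1-\lambda_0)D'$, with $D'$ an independent copy. This vector is Dirichlet with the $B$-th parameter increased by one, so its density relative to the law of $D$ is $N^bD_B$.

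Bayes' rule now gives $\mathbb P(B_0=B\mid D)=D_B$. Since $Z=\sum_BD_BY_B$, we obtain $\Sigma=1$ and $G=\mathbb E[\nabla Z/(tZ)]=\nabla F$.

Next let $\nu=\mathrm{Beta}(a,1-a)$. Substituting $u=\lambda/(1-\lambda)$ gives Euler's integral

$$\mathbb E\frac1{\lambda y+(1-\lambda)z}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{u^{a-1}\,du}{uy+z}=y^{-a}z^{a-1}.$$

Write $Z=\lambda_0Y_{B_0}+(1-\lambda_0)Z'$, where $Z'$ is a copy of $Z$ independent of $(\lambda_0,B_0)$. Then

$$G=\frac1t\,\mathbb E[Z^{a-1}]\,\mathbb E[Y_B^{-a}\nabla Y_B],\qquad \Sigma=\mathbb E[Z^{a-1}]\,\mathbb E[Y_B^{1-a}].$$

Hence $G=\Sigma\nabla F$. ∎

**Corollary 3 (Convergence at any memory).** Suppose that Assumption 2 holds, $\sum\alpha_k=\infty$, and $\nu$ belongs to either family. Then (1) converges almost surely to the minimizer of $F$ on $\Theta$. In particular, with $b=1$, rates $\mathrm{Beta}(a,1-a)$ and tilt $t/(1-a)$, it converges to the exact minimizer of $\widetilde R(t;\cdot)$.

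*Proof.* Subtracting $\frac\mu2\|\theta\|^2$ from every loss subtracts it from $F$. Log-sum-exp preserves convexity, so $F$ is $\mu$-strongly convex. Since $\Sigma$ is bounded away from zero on $\Theta$, Lemma 2 applies. ∎

## 6 Related Approaches in Machine Learning

**Solvers for tilted objectives.** The closest positive results are those of Wang et al. (2017), Ghadimi et al. (2020) and Qi et al. (2020). They let the averaging rate decay, or choose it small in terms of the target accuracy. Recent work changes the estimator (Jiang et al., 2026) or the objective (Iashchinskaia and Gladin, 2026).

At $\lambda=1$, recursion (1) is SGD on the expected minibatch risk, a surrogate of the kind studied by Levy et al. (2020). Theorem 1 shows that no such description survives at any $\lambda<1$. We know of no earlier non-convergence result for (1), and no earlier proof that its iterates converge at a fixed $\lambda<1$.

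**Updates that are not gradients.** Reddi et al. (2018) showed that Adam can approach the wrong point. Zhou et al. (2019) attributed this to the correlation between the gradient and its normalizer. Definition 1 is the analogue of the Adam vector field of Dereich and Jentzen (2024). Sutskever and Tieleman (2010) showed that the contrastive divergence update is not a gradient and can cycle under a suitable regularizer.

Universality theorems are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021). Theorem 1 gives one for a solver applied to a single strongly convex objective.

**Stick-breaking.** McCloskey (1965) showed that $\mathrm{Beta}(1,\beta)$ is the only i.i.d. stick-breaking law invariant under size-biased permutation; see Pitman (1996). This invariance underlies our first family, and the closing moment recursion in Appendix D is a version of his characterization. The condition in Theorem 3 is weaker, and it admits the second family as well.

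## 7 Discussion and Conclusion

With a constant rate, the single-minibatch TERM solver converges when its memory is long enough, and can otherwise follow arbitrary dynamics. Exactly two families of random rates give it an objective on every data set.

These results have limits. Theorem 1 is a worst-case construction whose constant $C$ is very large. It does not show that any published experiment was affected, and we ran no experiments. The necessity part of Theorem 3 uses losses that need not be convex, so other laws might suffice for convex losses alone. Both Beta families allow rates near zero and so give up the cap $b/\lambda$ on the weights. We do not claim that they are faster than using two minibatches.

## Appendix

### A Properties of the Mean Field (Proofs)

**Proof of Lemma 1.** We use the Poisson equation method (Benveniste et al., 1990). All $Z_k$ lie in the compact interval $I\subset(0,\infty)$ spanned by the values $e^{tf_i(\theta)}$. In particular $g_k$ is bounded.

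Let $h(\theta,z)=\mathbb E[g_k\mid\theta_k=\theta,Z_{k-1}=z]$. Let $P_\theta$ be the transition operator of the normalizer at frozen $\theta$. After $n$ frozen steps from $z$, the normalizer is $\rho_nz+W_n(\theta)$, where $\rho_n$ is a product of $n$ factors $1-\lambda_j$.

With an independent stationary copy $Z'=Z'(\theta)$,

$$P_\theta^nh(\theta,z)-G(\theta)=\mathbb E\Big[\rho_n(z-Z')\int_0^1\partial_zh\big(\theta,\,W_n+\rho_n(sz+(1-s)Z')\big)\,ds\Big].$$

The functions $\partial_zh$, $W_n$ and $Z'$ are uniformly bounded and Lipschitz. The right side therefore has supremum and Lipschitz constant $O((1-\mathbb E\lambda)^n)$ on $\Theta\times I$. Its sum $U$ over $n\ge0$ is Lipschitz and satisfies $U-P_\theta U=h-G$. Consequently

$$g_k-G(\theta_k)=M_k+U(\theta_k,Z_{k-1})-U(\theta_k,Z_k),$$

where

$$M_k=g_k-h(\theta_k,Z_{k-1})+U(\theta_k,Z_k)-P_{\theta_k}U(\theta_k,Z_{k-1})$$

is a bounded martingale difference.

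The martingale $\sum\alpha_k\langle\psi(\theta_k),M_k\rangle$ is bounded in $L^2$. It converges almost surely, and its expected supremum is $O(\sqrt A)$ by Doob's inequality.

Put $u_k=\alpha_k\langle\psi(\theta_k),U(\theta_k,Z_{k-1})\rangle$. The rest of the $k$-th summand is $u_k-u_{k+1}+O(\alpha_k-\alpha_{k+1}+\alpha_k^2)$. This series converges, and its partial sums are $O(\alpha_1+A)$. Finally, $\alpha_1\le\sqrt A$. ∎

**Proof of Lemma 2.** Let $d_k=\|\theta_k-\theta^\circ\|^2$. Projection is nonexpansive, so

$$d_{k+1}\le d_k-2c\alpha_kd_k+e_k,\qquad e_k=\alpha_k^2\|g_k\|^2-2\alpha_k\langle\theta_k-\theta^\circ,g_k-G(\theta_k)\rangle .$$

By Lemma 1, $\sum e_k$ converges almost surely. The sequence $d_k-\sum_{j<k}e_j$ is then non-increasing and bounded below. Hence $d_k$ converges and $\sum\alpha_kd_k<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero. ∎

### B Universality (Proofs)

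**Proof of Lemma 3.** Type $j\ge1$ has frequency $\pi_j=(1+o(1))\gamma\delta a_j/b$. Both $\delta$ and $\delta/\lambda$ are bounded in terms of $\bar\lambda$, which makes all the estimates below uniform.

Call each position in a minibatch a *slot*. Condition on one fixed slot of age $0$ having type $j$. Then $Z=\frac\lambda be^{L_j/\gamma}(1+T)$, where $T$ is a sum over the other slots. A slot of age $k$ and type $i\ge1$ contributes $e^x$ to $T$, with $x=(L_i-L_j)/\gamma-k\delta$. By symmetry among the slots of age $0$,

$$\Omega_j=\frac b\lambda\,\pi_j\,\mathbb E\frac1{1+T}.$$

Let $u=\gamma^{-1/2}$, and sort the other slots into four classes.

- Slots of type $0$ contribute at most $e^{-\gamma^{-2}+R/\gamma}$ to $T$ in total.
- Slots with $x<-u$ contribute at most $\sum_ib\pi_ie^{-u}/\lambda=o(1)$ in expectation.
- The expected number of slots with $|x|\le u$ is at most $\sum_ib\pi_i(2u/\delta+1)=O(\sqrt\gamma)$.
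- Each slot has $x>u$ independently, with probability $O(\gamma)$. These probabilities sum to
$$\sum_ib\pi_i\Big(\frac{((L_i-L_j)/\gamma-u)_+}{\delta}+O(1)\Big)=S_j+o(1).$$

The last class is thus empty with probability $e^{-S_j}+o(1)$. When it is nonempty, $1/(1+T)\le e^{-u}$. The contribution of the first three classes tends to zero in probability. Hence $\mathbb E[1/(1+T)]=e^{-S_j}+o(1)$.

For type $0$, we have $\Omega_0\le\mathbb E[e^{\ell_*}/Z]$, and $Z\ge e^{\ell_*}$ for small $\gamma$. Except with probability $e^{-(1+o(1))a_1/(2\gamma)}$, some slot of age at most $1/(2\gamma^2\delta)$ has type $1$. In that case $e^{\ell_*}/Z\le e^{-1/(2\gamma^2)+R/\gamma}$. Thus $\Omega_0\to0$. ∎

**Proof of Corollary 1.** Set the step sizes to zero after time $T/\alpha$, so that $A\le T\alpha$. Apply Lemma 1 to constant fields $\psi$. Until the projection first acts,

$$\Big\|\theta_{n+1}-\theta_1+\alpha\sum_{k\le n}V(\theta_k)\Big\|\le\varepsilon T+o_{\mathbb P}(1),$$

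uniformly in $n$. The discrete Grönwall inequality bounds the distance to $u(n\alpha)$ by $e^{\mathrm{Lip}(V)T}(\varepsilon T+o_{\mathbb P}(1))$. For small $\varepsilon$, with probability tending to one, this is less than $\eta$ and less than half the distance from $u([0,T])$ to $\partial\Theta$. The projection then never acts. ∎

**Proof of Corollary 2.** Let $\theta^\perp$ be $\theta$ rotated by $\pi/2$. Apply Theorem 1 with $V=(\|\theta\|^2-\frac14)\theta-\theta^\perp$ and $\varepsilon=1/100$. The first claim holds because $\langle\nabla\widetilde R,\theta\rangle>0$ whenever $\|\theta\|>\varepsilon$.

From $\|G-V\|\le1/100$ we get

$$\langle\theta,G\rangle<0\ \text{ if }\tfrac18\le\|\theta\|\le\tfrac14,\qquad \langle\theta,G\rangle>0\ \text{ if }\|\theta\|\ge\tfrac34,\qquad -\frac{\langle\theta^\perp,G\rangle}{\|\theta\|^2}\ge\tfrac12\ \text{ if }\|\theta\|\ge\tfrac18 .$$

Take $\psi(\theta)=\theta$ in Lemma 1. With probability $1-O(\sqrt A)$ we have $\sup|E_n|\le1/200$. For small $A$, the projection is inactive inside the annulus, and there

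$$\|\theta_{k+1}\|^2-\|\theta_k\|^2=-2\alpha_k\langle\theta_k,G(\theta_k)\rangle-2(E_k-E_{k-1})+O(\alpha_k^2).$$

To leave the annulus, $\|\theta_k\|$ must cross $[\frac18,\frac14]$ or $[\frac34,\frac78]$ against the drift. This changes $\|\theta_k\|^2$ by at least $\frac3{64}-O(\alpha_1)$. The last two terms supply at most $\frac1{50}+O(A)$, so there is no exit when $A$ is small.

Now take $\psi=\theta^\perp/\max\{\|\theta\|^2,\frac1{64}\}$. The polar angle increases by $-\alpha_k\langle\psi(\theta_k),g_k\rangle+O(\alpha_k^2)$ at step $k$. By Lemma 1, its total increase up to time $n$ is at least $\frac12\sum_{k\le n}\alpha_k$ minus an almost surely bounded quantity. This tends to infinity. ∎

### C Convergence under Long Memory (Proofs)

Fix $\theta$, and shift $\ell$ so that $y_i:=e^{\ell_i}=Nw_i$. The $y_i$ have mean $1$ and are at most $M:=\kappa b/\lambda$. In particular $M\ge1$.

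Number the slots $l=0,1,\dots$, with slot $0$ of age $0$. Let $I_l$ be the index drawn in slot $l$. Then $Z=\sum_l\hat c_ly_{I_l}$, where a slot of age $k$ has coefficient $\hat c_l=\lambda(1-\lambda)^k/b$.

**Lemma 5 (Negative moments).** Let $\lambda\le\frac12$ and $\kappa\le\frac1{50}$. Let $\mathbb E'$ denote expectation given the indices in at most two slots. For $n=1,2$,

$$(1+2\kappa)^{-n}\le\mathbb E'Z^{-n}\le(1-8\kappa)^{-n}.$$

*Proof.* Each slot contributes at most $\kappa$, so $\mathbb E'Z\le1+2\kappa$. Jensen's inequality gives the lower bound.

For the upper bound, let $u>0$ and $x_k=\kappa u(1-\lambda)^k$. By convexity of the exponential on $[0,M]$, an unconditioned slot of age $k$ satisfies

$$-\log\mathbb E\,e^{-u\hat c_ly_{I_l}}\ge(1-e^{-x_k})/M .$$

Since $\lambda\le\frac12$,

$$\log(1+2x_k)-\log(1+2x_{k+1})\le\frac{2\lambda x_k}{1+x_k}\le2\lambda(1-e^{-x_k}).$$

Telescoping shows that the quantities $(1-e^{-x_k})/M$ sum to at least $\frac1{2\kappa}\log(1+2\kappa u)$ over all slots. Each of them is at most $\log(1+2\kappa u)$. Dropping the conditioned slots therefore gives

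$$\mathbb E'e^{-uZ}\le(1+2\kappa u)^{2-1/(2\kappa)}.$$

It follows that

$$\mathbb E'Z^{-2}=\int_0^\infty u\,\mathbb E'e^{-uZ}\,du\le\frac1{(1-6\kappa)(1-8\kappa)}.$$

The case $n=1$ follows by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Put $\rho=(1+2\kappa)/(1-8\kappa)\le26/21$. We have $\omega_i=w_i\,\mathbb E[Z^{-1}\mid I_0=i]$. By Lemma 5, $p_i/w_i\in[\rho^{-1},\rho]$ and $\Sigma\ge1/(1+2\kappa)$.

Differentiating in $\ell$ along a direction $h\in\mathbb R^N$ gives

$$\partial_h\log\omega_i=h_i-\frac{\mathbb E[Z^{-2}\sum_l\hat c_ly_{I_l}h_{I_l}\mid I_0=i]}{\mathbb E[Z^{-1}\mid I_0=i]}=(1-\sigma_i)\Big(h_i-\sum_jq_{ij}h_j\Big).$$

Here $\sigma_i$ is the coefficient contributed by slot $0$, and $q_i$ is the probability vector contributed by the other slots:

$$\sigma_i=\hat c_0y_i\frac{\mathbb E[Z^{-2}\mid I_0=i]}{\mathbb E[Z^{-1}\mid I_0=i]},\qquad q_{ij}\propto w_j\sum_{l\ge1}\hat c_l\,\mathbb E[Z^{-2}\mid I_0=i,I_l=j].$$

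Lemma 5 gives $\sigma_i\le\kappa\rho^2$ and $q_{ij}/w_j\in[\rho^{-2},\rho^2]$. Hence $|q_{ij}-p_j|\le(\rho^3-1)p_j$.

Adding a constant to $h$ does not change $\langle h,\partial_hp\rangle$, so we may assume $\sum p_ih_i=0$. Then $|\sum_jq_{ij}h_j|\le(\rho^3-1)\sum_jp_j|h_j|$. By Cauchy–Schwarz,

$$\langle h,\partial_hp\rangle=\sum_ip_ih_i\,\partial_h\log\omega_i\ge(2-\kappa\rho^2-\rho^3)\sum_ip_ih_i^2\ge0,$$

since $\rho^3<1.9$ and $\kappa\rho^2<0.04$.

Let $\bar G=G/\Sigma=\sum p_i\nabla f_i$. For $v\in\mathbb R^d$ and $h_i=\langle\nabla f_i,v\rangle$,

$$\langle v,D\bar G\,v\rangle=\sum_ip_i\langle v,\nabla^2f_i\,v\rangle+t\langle h,\partial_hp\rangle\ge\mu\|v\|^2 .$$

Thus $\bar G$ is $\mu$-strongly monotone on $\Theta$.

By Brouwer's theorem, $\theta\mapsto\Pi(\theta-\bar G(\theta))$ has a fixed point $\theta^\circ$. It satisfies $\langle\bar G(\theta^\circ),\theta-\theta^\circ\rangle\ge0$ on $\Theta$. Therefore $\langle\bar G(\theta),\theta-\theta^\circ\rangle\ge\mu\|\theta-\theta^\circ\|^2$, and Lemma 2 gives convergence.

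Finally, optimality of $\breve\theta$ gives $\langle\nabla\widetilde R(t;\breve\theta),\breve\theta-\theta^\circ\rangle\le0$. Combining this with the previous inequality at $\theta=\breve\theta$ yields

$$\mu\|\breve\theta-\theta^\circ\|\le\|\bar G(\breve\theta)-\nabla\widetilde R(t;\breve\theta)\|\le(\rho-1)L\le12\kappa L.\qquad∎$$

### D Classification of Rates (Proof of Necessity)

Assume statement 1 of Theorem 3. For $\lambda\sim\nu$, define

$$m_r=\mathbb E\lambda^r,\qquad u_r=\mathbb E(1-\lambda)^r,\qquad \tilde m_r=\sum_{k\ge0}\mathbb E\,c_k^{r+1}=\frac{m_{r+1}}{1-u_{r+1}},$$

and

$$P(i,j)=\binom{i+j}{i}\,\mathbb E[\lambda^i(1-\lambda)^j].$$

For nonnegative integers $i,j$, we have $0\le P(i,j)\le1$.

**Step 1: the form $\sum_ip_i\,d\ell_i$ is closed for every $N$.** Suppose that $\partial_2p_1\ne\partial_1p_2$ at some $\ell^0$. On the unit disc, take the losses

$$f_i(\theta)=\frac{\ell_i^0+\varrho\,\theta_i\mathbf 1\{i\le2\}}t+\phi(\theta).$$

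Then $G/\Sigma=W+\nabla\phi$, where $W=\frac\varrho t(p_1,p_2)$ does not depend on $\phi$. For small $\varrho>0$, Green's theorem shows that $W$ has nonzero circulation around the circle $\|\theta\|=\frac12$.

Choose $c\ne0$ so that $c\theta^\perp-W$ has zero circulation on this circle. The values and the normal derivative of a smooth function on a circle can be prescribed freely. Hence some smooth $\phi$ has $\nabla\phi=c\theta^\perp-W$ there. The circle is then a periodic orbit, a contradiction.

**Step 2: a moment identity.** We claim that for all integers $r,s\ge0$,

$$(s+1)\big[\tilde m_sP(r,s+1)-m_r(\tilde m_s-m_s)\big]=(r+1)\big[\tilde m_rP(s,r+1)-m_s(\tilde m_r-m_r)\big].\tag{4}$$

Take $e^{\ell_1}=1-bz_1$, $e^{\ell_2}=1-bz_2$, and $\ell_i=0$ otherwise. Put $X_i=\sum_kc_kn_{k,i}\in[0,b]$ and $J_i=\mathbb E[n_{0,i}/Z]$. Then

$$Z=1-z_1X_1-z_2X_2,\qquad \Sigma=\mathbb E\frac{1-z_1n_{0,1}-z_2n_{0,2}}Z,\qquad \omega_i\,d\ell_i=-J_i\,dz_i .$$

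Step 1 gives the following identity of power series near the origin:

$$\Sigma\,(\partial_{z_2}J_1-\partial_{z_1}J_2)=J_1\,\partial_{z_2}\Sigma-J_2\,\partial_{z_1}\Sigma.\tag{5}$$

Let $q=b/N\to0$. Powers of $X_1$ and $X_2$ expand into convex combinations of products of the $n_{k,i}$. A product with $j$ distinct factors has expectation $O(q^j)$, uniformly in the ages. Keeping the leading terms gives

$$\mathbb E[n_{0,1}X_1^r]=qm_r+O(q^2),\qquad \mathbb EX_1^{r+1}=q\tilde m_r+O(q^2),$$

$$\mathbb E[n_{0,1}X_1^rX_2^{s+1}]=q^2\Big(\tilde m_s\,\mathbb E[\lambda^r(1-\lambda)^{s+1}]+\frac{b-1}b\,m_{r+s+1}\Big)+O(q^3).$$

The two terms in the last line correspond to sample $2$ appearing in an older minibatch and in the current one.

Coefficient by coefficient, it follows that

$$J_i=q\sum_rm_rz_i^r+O(q^2),\qquad \Sigma=1+q\sum_r(\tilde m_r-m_r)(z_1^{r+1}+z_2^{r+1})+O(q^2).$$

The coefficient of $z_1^rz_2^s$ in $\partial_{z_2}J_1$ is $\frac{(r+s+1)!}{r!\,s!}\,\mathbb E[n_{0,1}X_1^rX_2^{s+1}]$. Compare the coefficients of $z_1^rz_2^s$ in (5) at order $q^2$. The terms containing $m_{r+s+1}$ cancel, and what remains is (4).

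**Step 3: the behavior of $\nu$ near zero.** Put $Q_j(r)=P(r,j)/m_r$. We use the relations $\tilde m_r=m_{r+1}+u_{r+1}\tilde m_r$ and $P(r,1)=(r+1)(m_r-m_{r+1})$. Dividing (4) by $m_r$ gives

$$(s+1)\big[\tilde m_sQ_{s+1}(r)-\tilde m_s+m_s\big]-m_sQ_1(r)=(r+1)\frac{\tilde m_r}{m_r}\big[P(s,r+1)-m_su_{r+1}\big].\tag{6}$$

Fix $s$ and let $r\to\infty$. Since $Q_1(r)\le r+1$ and $\tilde m_r/m_r\le1/m_1$, equation (6) gives $Q_{s+1}(r)=O(r)$.

Up to constants depending on $j$, the quantity $Q_j(r)$ is the $j$-th moment of $r(1-\lambda)$ under $\nu$ reweighted by $\lambda^r/m_r$. We have just shown that every such moment is $O(r)$. Hölder's inequality then gives $Q_j(r)=O(r^\epsilon)$ for every $j$ and every $\epsilon>0$.

In particular, $\tilde m_r/m_r\ge m_{r+1}/m_r=1-Q_1(r)/(r+1)\to1$. Returning to (6), we obtain for every $s$ and $\epsilon$

$$P(s,n)=m_su_n+O(n^{-1+\epsilon}).\tag{7}$$

Let $a=m_1\in(0,1)$. Since $P(1,n)=(n+1)(u_n-u_{n+1})$, the case $s=1$ reads

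$$u_{n+1}=\Big(1-\frac a{n+1}\Big)u_n+O(n^{-2+\epsilon}).$$

Let $v_n=\prod_{j=1}^n(1-a/j)\sim n^{-a}/\Gamma(1-a)$. The increments of $u_n/v_n$ are $O(n^{a-2+\epsilon})$, which is summable for $\epsilon<1-a$. Hence there is $K\ge0$ with

$$u_n=Kv_n+O(n^{-1+\epsilon}).$$

**Step 4: if $K>0$, then $\nu=\mathrm{Beta}(a,1-a)$.** By (7), $P(s,n)/u_n\to m_s$. We compute the same limit in a second way.

By monotonicity, $u_x\sim Kx^{-a}/\Gamma(1-a)$ for real $x\to\infty$. Reweight $\nu$ by $(1-\lambda)^n/u_n$, and let $\xi_n=-n\log(1-\lambda)$. For $x<1$, the moment generating function of $\xi_n$ is $u_{n(1-x)}/u_n$, which tends to $(1-x)^{-a}$. Its $s$-th moment therefore tends to $a(a+1)\cdots(a+s-1)$.

The same holds for $n\lambda$, because $0\le\xi_n-n\lambda\le\xi_n^2/(2n)$. Consequently

$$m_s=\lim_n\frac{P(s,n)}{u_n}=\frac{a(a+1)\cdots(a+s-1)}{s!}.$$

These are the moments of $\mathrm{Beta}(a,1-a)$, and moments determine a law on $[0,1]$.

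**Step 5: if $K=0$, then $\nu=\mathrm{Beta}(1,\beta)$.** For $n\ge2$ we have $\mathbb P(\lambda\le1/n)\le4u_n=O(n^{-1+\epsilon})$. Thus $m_r$ is analytic on $\operatorname{Re}r>-1$.

For a fixed integer $s$, the binomial coefficients in (4) are polynomials in $r$. Both sides of (4) are therefore analytic on this half-plane, and polynomially bounded on $\operatorname{Re}r\ge0$. By Carlson's theorem (Titchmarsh, 1939, §5.8), such a function is determined by its values at the nonnegative integers. Hence (4) holds at $r=-1+\eta$ for $0<\eta<1$.

Let $\eta\to0$. The polynomial factor in $P(r,s+1)$ contains $r+1=\eta$, so $P(r,s+1)=O(\eta m_r)$. Equation (4) becomes

$$(s+1)\,m_r\big[m_s-\tilde m_s+O(\eta)\big]=\eta\tilde m_r\big[P(s,\eta)-m_s\big]+\eta\,m_sm_r .$$

Here $m_r\ge1$, and $P(s,\eta)\to m_s$ by dominated convergence. Also $\eta\tilde m_r\le1/m_1$, because $(1-\lambda)^\eta\le1-\eta\lambda$. Dividing by $m_r$ and passing to the limit gives $\tilde m_s=m_s$. Equivalently,

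$$m_{s+1}=m_s(1-u_{s+1})\qquad(s\ge1).\tag{8}$$

Expand $u_{s+1}$ in the moments $m_1,\dots,m_{s+1}$. Then (8) is linear in $m_{s+1}$, with coefficient $1-(-1)^sm_s\ne0$. So $m_1$ determines every moment.

The law $\mathrm{Beta}(1,\beta)$ with $\beta=1/m_1-1$ has mean $m_1$. It also satisfies (8), since both $m_{s+1}/m_s$ and $1-u_{s+1}$ equal $(s+1)/(s+1+\beta)$ for this law. It therefore equals $\nu$. ∎
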